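\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\O{\Omega}
\def\o{\omega}
\def\na{\nabla}
\def\ou{\overline{u}}
\def\oc{\overline{c}}
\def\ow{\overline{w}}
\def\om{\overline{m}}
\def\cW{\mathcal{W}}
\def\no{\noindent}
\def\endpf{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Global exact controllability in uniform time for a chemotaxis system with singular sensitivity in convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Keller-Segel system with logarithmic sensitivity and signal consumption, under no-flux conditions in a smooth bounded convex domain of any dimension. One scalar multiplicative control acts on the chemical in an arbitrary nonempty open set. We prove that every regular initial state with positive concentration, however large, can be steered exactly onto any trajectory of the same mass that tends to the homogeneous equilibrium. In the Hopf-Cole variables, one control time serves for all initial states of that mass. In dimension at most three, this time cannot be arbitrarily small if the control region is not dense. The main step is a control which, in any prescribed time, brings all data of a given mass into a fixed bounded set of the Hopf-Cole variables.
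\end{abstract}

\no{\bf Key Words.} Global exact controllability, chemotaxis, singular sensitivity, waiting time, Carleman estimate

\no{\bf Mathematics Subject Classification (2020).} 35K55, 92C17, 93B05

\section{Introduction and the main results}

Cells which consume a chemical, and which respond to its relative rather than its absolute variations, are described by
\begin{equation}\label{model}
u_t=\na\cdot(D\na u-\chi u\na\ln c),\qquad c_t=\Delta c-\mu uc .
\end{equation}
Here $u$ is the cell density, $c$ is the chemical concentration, and $D,\chi,\mu>0$. The model goes back to \cite{KS} and was used in \cite{LSN} for the onset of tumor angiogenesis. Replacing $\mu u$ by $u$, we take $\mu=1$. In dimension two or more, the large-data existence results that we know from the literature concern generalized or renormalized solutions \cite{W16,W18}. A global controllability proof must therefore also keep the solution regular.

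Let $\O\subset\mathbb{R}^n$, $n\ge1$, be a bounded domain with smooth boundary and outer normal $\nu$, and let $\o\subset\O$ be open and nonempty. We study
\begin{equation}\label{uc}
\left\{\begin{array}{ll}
u_t=\na\cdot(D\na u-\chi u\na\ln c), & \text{in }\O\times(0,T),\\
c_t=\Delta c-uc+\mathbf{1}_\o fc, & \text{in }\O\times(0,T),\\
\partial_\nu u=\partial_\nu c=0, & \text{on }\partial\O\times(0,T),\\
(u,c)(0)=(u_0,c_0), & \text{in }\O.
\end{array}\right.
\end{equation}
The scalar control $f$ is the relative rate at which the chemical is supplied or removed in $\o$. Controls of this form are used in the optimal control of chemotaxis \cite{GMR}. The mass $\int_\O u$ is conserved. With $w=\ln c$, the system reads
\begin{equation}\label{uw}
u_t=\na\cdot(D\na u-\chi u\na w),\qquad w_t=\Delta w+|\na w|^2-u+\mathbf{1}_\o f,\qquad \partial_\nu u=\partial_\nu w=0 .
\end{equation}
It is invariant under adding a constant to $w$. The pair $(u,\na w)$ forms the Hopf-Cole variables.

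Our starting point is the work of Tao and Zhang \cite{TZ}. For $n\le 3$ and Dirichlet conditions, they proved that the system for $(u,\mathbf{v})$, where $\mathbf v$ stands for a multiple of $\na\ln c$, is locally exactly controllable to trajectories near a constant state. Their control is a vector field in the equation for $\mathbf v$. It need not be a gradient, so for $n\geq 2$ the controlled solution need not come from any concentration $c$. They also ask about more general initial data. This leaves the question whether the model (\ref{model}) itself can be controlled through the chemical, starting from an arbitrary state. We answer it for no-flux conditions in convex domains.

Fix $p>n+2$ and $m>0$. Put $\om=m/|\O|$, write $\|\cdot\|_q$ for the norm of $L^q(\O)$, and let
\begin{align*}
X&=\{y\in W^{2-\frac2p,p}(\O):\ \partial_\nu y=0\}\subset C^1(\overline\O),\\
X_m&=\Big\{(u_0,c_0)\in X\times X:\ u_0\ge0\text{ and }c_0>0\text{ in }\overline\O,\ \int_\O u_0=m\Big\}.
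\end{align*}
A solution on $[0,T]$ is a pair with $u,\ln c\in W^{2,1}_p(\O\times(0,T))$. Thus $c>0$, and $u\ge0$ by the maximum principle. An \emph{admissible trajectory} is a global solution $(\ou,\oc)$ of (\ref{uc}), with $f=0$ and initial value in $X_m$, such that
\begin{equation}\label{adm}
\|\ou(t)-\om\|_\infty+\|\na\ln\oc(t)\|_\infty\to0\quad\text{as }t\to\infty .
\end{equation}

\begin{theorem}\label{t1}
Let $\O$ be convex and let $(\ou,\oc)$ be an admissible trajectory. There is $T_0>0$ such that, for every $(u_0,c_0)\in X_m$ and every $T\ge T_0$, there is $f\in L^\infty(\o\times(0,T))$ for which (\ref{uc}) has a solution on $[0,T]$ with
$$u(T)=\ou(T),\qquad \na\ln c(T)=\na\ln\oc(T).$$
Moreover, for every $(u_0,c_0)\in X_m$ there is $T_1>0$ such that, for all $T\geq T_1$, the control can be chosen so that $u(T)=\ou(T)$ and $c(T)=\oc(T)$.
\end{theorem}

There is no condition on $n$, $D$, $\chi$, $m$ or the size of the data. That $T_0$ does not depend on the data is due to the following bound.

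\begin{theorem}\label{t2}
Let $\O$ be convex. There is $C=C(\O,\o,D,\chi,m)$ such that, for every $(u_0,c_0)\in X_m$ and every $T>0$, there is $f\in L^\infty(\o\times(0,T))$ for which (\ref{uc}) has a solution on $[0,T]$ with
$$\|u(T)\|_\infty\le C(1+T^{-n}),\qquad \|\na\ln c(T)\|_\infty\le C(1+T^{-1}).$$
\end{theorem}

In the physical dimensions, the time $T_0$ cannot be taken arbitrarily small.

\begin{theorem}\label{t3}
Let $n\le3$, $\O\setminus\overline\o\ne\emptyset$ and $L\ge0$. There are $T_*>0$ and a smooth positive $c_0\in X$ with the following property. If $(u_0,c_0)\in X_m$, $0<T\le T_*$ and $f\in L^\infty(\o\times(0,T))$, then any solution of (\ref{uc}) on $[0,T]$ satisfies $\|\na\ln c(T)\|_\infty>L$.
\end{theorem}

\begin{remark}
The solutions $(\om,Ke^{-\om t})$, $K>0$, are admissible. So is every trajectory of mass $m$ that starts close enough to one of them in $X\times X$; these are the no-flux counterparts of the targets in \cite{TZ}. This follows from linearized stability: modulo constants, the linearization of (\ref{uw}) has as eigenvalues the roots of $z^2+(D+1)kz+Dk^2+\chi\om k$, where $k$ runs over the positive Neumann eigenvalues of $-\Delta$.
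\end{remark}

\begin{remark}
If $\O\setminus\overline\o\ne\emptyset$, the time $T_1$ must depend on the data. Indeed, $\frac{d}{dt}\int_\O\zeta^2w\ge-C$ for $\zeta\in C_c^\infty(\O\setminus\overline\o)$, whatever the control. We do not treat nonconvex domains in Theorems \ref{t1} and \ref{t2}, targets that violate (\ref{adm}), or the case $n\ge4$ of Theorem \ref{t3}.
\end{remark}

Apart from \cite{TZ}, the controllability results for chemotaxis that we know concern a regular sensitivity. Local results for parabolic-elliptic systems are in \cite{GZ14,Bapu}. For fully parabolic systems, \cite{GZ16} gives local controllability to trajectories with a control on the cells, and \cite{CG15,CG17} give local controllability to homogeneous states with a control on the chemical. Tao and Yang \cite{TY} recently proved small-time global controllability for a chemotaxis-fluid system in dimensions two and three. They use boundary controls on the cells, the chemical and the velocity, and the controlled fluid carries the data out of the domain. In (\ref{uc}) there is no fluid, and no cell can be added or removed.

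Theorems \ref{t1} and \ref{t3} parallel known facts on the one-dimensional Burgers equation, which is globally null controllable in a uniform time \cite{C07} but not in small time \cite{FG,GI}. Waiting times caused by positivity also occur for heat equations \cite{LTZ,PZ}. Here there is no comparison principle for the system, and the potential $u$ in the equation for $c$ is bounded a priori only in $L^1(\O)$.

Our construction is in the spirit of the return method \cite{Cbook}, and it turns the singular sensitivity into an advantage. A growth rate $A^2$ in a small ball makes $c$ decay exponentially away from that ball. Hence $\na\ln c$ is a drift of size $A$ even far from $\o$, and it carries almost all cells into $\o$ in a time of order $1/A$. There the control cancels their consumption. An estimate of Li-Yau type \cite{LY} shows that the drift compresses the cells at a rate of order $A$ only, so they cannot aggregate on the way. Switching the source off then leaves a state whose size is a power of $\ln A$, and iteration gives Theorem \ref{t2}. Keeping it on leads to a steady state, which we join to the homogeneous one along a path of steady states, as in \cite{CT,PZ}.

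Section 2 constructs these controlled solutions. Section 3 proves controllability near an arbitrary steady state. The three theorems are proved in Section 4.

\section{Global existence of controlled trajectories}

In this section $\O$ is convex and all solutions have mass $m$. Set $\kappa=\chi/D$ and $\gamma=\min\{1,\kappa/2\}$. The positive constants $C$ (large) and $\alpha$ (small) depend only on $\O,\o,D,\chi,m$ and may change from line to line. The parameter $A$ satisfies $A\ge A_0$, where $A_0$ has the same dependence and is increased finitely many times.

We use feedbacks that are affine in $(u,w)$ with locally bounded coefficients. By standard $L^p$ theory \cite{LSU}, (\ref{uw}) then has a unique maximal solution, which continues as long as $\|u\|_\infty+\|w\|_{C^1}$ stays bounded. Along this solution the feedback is a control that is bounded on compact time intervals.

Let $e^{t\Delta}$ be the Neumann heat semigroup. Convexity gives
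\begin{equation}\label{convex}
\partial_\nu|\na g|^2\le0\ \text{ if }\partial_\nu g=0,\qquad |\na e^{t\Delta}g|\le e^{t\Delta}|\na g|,\qquad \|\na e^{t\Delta}g\|_\infty\le Ct^{-1/2}\|g\|_\infty .
\end{equation}
For bounded $t$ we also use the Gaussian upper bound for the heat kernel, and $\|e^{t\Delta}\na\cdot\mathbf g\|_r\le Ct^{-1/2}\|\mathbf g\|_r$ for $\mathbf g\cdot\nu=0$ and $1<r\le\infty$. Finally, we note an elementary fact.

\medskip
\no(M)\quad If $g\in C^2(\overline\O)$ and $\partial_\nu g\ge0$, then $\na g=0$ and $\Delta g\ge0$ at every minimum point of $g$ in $\overline\O$.
\medskip

\no Indeed, at a boundary minimum we also have $\partial_\nu g\le0$. So $\na g=0$ there, and the Hessian is nonnegative on a half-space of directions.

\begin{lemma}\label{lin}
Let $A\ge1$, $|\mathbf b|\le KA$ and $|k|\le KA^2$. The following estimates hold with $C_K$ independent of $A$.

{\rm(i)} If $y_t=D\Delta y+\na\cdot(\mathbf by)+ky$ and $\partial_\nu y=\mathbf b\cdot\nu=0$, then
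\begin{equation}\label{smooth}
\|y(t)\|_\infty\le C_K(t-s)^{-\frac n{2q}}\|y(s)\|_q,\qquad 0<t-s\le A^{-2},\ 1\le q\le\infty .
\end{equation}

{\rm(ii)} If $\phi_t=\Delta\phi+\mathbf b\cdot\na\phi+k\phi+F$ and $\partial_\nu\phi=0$, then for all $s<t$,
\begin{equation}\label{grad}
\|\na\phi(t)\|_\infty\le C_Ke^{-A^2(t-s)}\|\na\phi(s)\|_\infty+C_K\sup_{[s,t]}\big(A\|\phi\|_\infty+A^{-1}\|F\|_\infty\big).
\end{equation}
\end{lemma}

\no{\bf Proof.} Take $s=0$. For (i), let $r\geq q$, $r>1$ and $\beta=\frac n2(\frac1q-\frac1r)<1$. Duhamel's formula gives
$$\|y(t)\|_r\le Ct^{-\beta}\|y(0)\|_q+CK\int_0^t\big(A(t-\tau)^{-1/2}+A^2\big)\|y(\tau)\|_r\,d\tau .$$
The singular Gronwall lemma in the variable $A^2t$ yields $\|y(t)\|_r\le C_Kt^{-\beta}\|y(0)\|_q$ for $t\le A^{-2}$. Finitely many such steps give (\ref{smooth}).

For (ii), let $G=\|\na\phi\|_\infty$ and let $H$ be the supremum in (\ref{grad}). For $N>1$, Duhamel's formula for $\Delta-NA^2$ gives
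$$G(t)\le e^{-NA^2t}G(0)+C\int_0^t\frac{e^{-NA^2(t-\tau)}}{\sqrt{t-\tau}}\big(KAG(\tau)+(N+K)AH\big)d\tau .$$
Choose $N=N(K)$ such that $CKA\int_0^\infty e^{-(N-1)A^2\tau}\tau^{-1/2}d\tau\le\frac12$. Then the supremum $S$ of $G(\tau)/(e^{-A^2\tau}G(0)+H)$ over $[0,t]$ satisfies $S\le C_K+S/2$.
\endpf

\begin{lemma}\label{mom}
Let $(u,w)$ solve (\ref{uw}), let $W(x,t)$ be smooth with $\partial_\nu W=0$, and put $y=ue^{-\gamma W}$. Then
\begin{equation}\label{moment}
\frac d{dt}\int_\O y\le-\gamma\int_\O y\Big(W_t+D\Delta W+\frac\chi4|\na W|^2-\chi|\na w-\na W|^2\Big).
\end{equation}
If $|\na w|+|\na W|\le KA$ and $|W_t|+|\Delta W|\le KA^2$, then $y$ satisfies (\ref{smooth}).
\end{lemma}

\no{\bf Proof.} With $\mathbf b_1=D\gamma\na W-\chi\na w$, a computation gives
$$y_t=D\Delta y+\na\cdot\big((\mathbf b_1+D\gamma\na W)y\big)-\gamma\big(W_t+D\Delta W-\mathbf b_1\cdot\na W\big)y .$$
This proves the second claim. Since $D\gamma\le\chi/2$, we have $-\mathbf b_1\cdot\na W\ge\frac\chi2|\na W|^2+\chi(\na w-\na W)\cdot\na W$. Integration and Young's inequality give (\ref{moment}).
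\endpf

Choose the origin and $R>0$ so that $B_{4R}\subset\o$. Fix $\eta\in C_c^\infty(\o)$ and $V\in C_c^\infty(B_R)$, with values in $[0,1]$, such that
$$\eta=1\ \text{ in }B_{3R},\qquad \alpha|x|^2\le1-V(x)\le C|x|^2\ \text{ in }\O.$$
Let $\lambda$ be the largest Neumann eigenvalue of $\Delta+A^2V$, and let $e^\Phi$ be its positive eigenfunction with $\max\Phi=0$. Thus
\begin{equation}\label{Phi}
\Delta\Phi+|\na\Phi|^2=\lambda-A^2V,\qquad\partial_\nu\Phi=0 .
\end{equation}

\begin{lemma}\label{ground}
We have $A^2-CA\le\lambda\le A^2$ and, for each fixed $\beta>0$,
\begin{gather}
-CA\le\Delta\Phi\le A^2,\qquad|\na\Phi|\le CA,\qquad \Phi\ge-C(1+A|x|^2),\label{g1}\\
\Delta\Phi+\beta|\na\Phi|^2\ge\alpha\min\{1,\beta\}A^2|x|^2-CA,\label{g2}\\
\Phi\le-\alpha A\quad\text{in }\O\setminus B_{2R}.\label{g3}
\end{gather}
Moreover, if $|\mathbf e|\le A^{1/2}$ and $\mathcal M_{\mathbf e}=\Delta+(2\na\Phi+\mathbf e)\cdot\na-A^2\eta$, then $h=1-\Phi/A$ satisfies
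\begin{equation}\label{g4}
1\le h\le C,\qquad\partial_\nu h=0,\qquad\mathcal M_{\mathbf e}h\le-A/2 .
\end{equation}
\end{lemma}

\no{\bf Proof.} The bounds on $\lambda$ follow from the Rayleigh quotient; for the lower one, use a bump function of width $A^{-1/2}$ at the origin. The function $q=\Delta\Phi$ satisfies
$$\Delta q+2\na\Phi\cdot\na q+2|\na^2\Phi|^2=-A^2\Delta V,\qquad\partial_\nu q=-\partial_\nu|\na\Phi|^2\ge0 .$$
By (M), at a minimum point of $q$ we have $\frac2nq^2\le A^2\|\Delta V\|_\infty$. So $\Delta\Phi\ge-CA$. Now (\ref{Phi}) gives $\Delta\Phi\le A^2$ and $|\na\Phi|^2\le C(A^2|x|^2+A)$. At a maximum point $x_A$ of $\Phi$ we have $\lambda\le A^2V(x_A)$, whence $|x_A|\le CA^{-1/2}$. Integrating the gradient bound from $x_A$ to $x$ completes (\ref{g1}). For $\beta\le1$, the left side of (\ref{g2}) equals $(1-\beta)\Delta\Phi+\beta(\lambda-A^2V)$. This proves (\ref{g2}) for such $\beta$, and hence for all $\beta$.

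If $|x|=2R$, then $\Delta e^\Phi=\lambda e^\Phi$ and $e^\Phi\le1$ in $B_R(x)$. Comparison with the solution
$$x'\mapsto\sum_{i=1}^n\cosh\big(\sqrt\lambda(x_i'-x_i)\big)\Big/\cosh\big(R\sqrt{\lambda/n}\big)$$
gives $\Phi(x)\le-\alpha A$. Outside $B_{2R}$ we have $\Delta e^\Phi>0$, so the maximum of $\Phi$ over $\overline\O\setminus B_{2R}$ is attained on $\partial B_{2R}$. This proves (\ref{g3}). Finally, since $V\le\eta$,
$$\mathcal M_{\mathbf e}h=-A^{-1}\big(\lambda-A^2V+|\na\Phi|^2+\mathbf e\cdot\na\Phi\big)-A^2\eta h\le-A+C+AV-A^2\eta\le-A/2 .$$
This proves (\ref{g4}).
\endpf

The next proposition gathers the cells in $\o$ and keeps them there.

\begin{proposition}\label{trap}
Assume that
\begin{equation}\label{size}
\|u_0\|_\infty+\|\na w_0\|_\infty\le A^{1/8}.
\end{equation}
Then there are a control for which the solution of (\ref{uw}) is global, and a constant $k_0$, such that for $t\ge A^{-1/2}$ the function $\phi=w-\Phi-\lambda t-k_0$ satisfies
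\begin{gather}
\phi_t=\mathcal M_{\na\phi}\,\phi-(1-\eta)u,\label{loop}\\
u\le CA^ne^{\gamma\Phi},\qquad\|\phi\|_\infty\le A^{-2},\qquad\|\na\phi\|_\infty\le CA^{-1}.\label{trapped}
\end{gather}
\end{proposition}

\no{\bf Proof.} We may assume $\max w_0=0$. Define
$$w_1=\ln\big(e^{t\Delta}e^{w_0}\big),\qquad\Theta=\Phi+\lambda t-A,\qquad W=\ln(e^{w_1}+e^\Theta),\qquad\sigma=e^{\Theta-W}\in(0,1).$$
By (\ref{convex}), $-CA^{1/8}\le w_1\le0$ and $|\na w_1|\le A^{1/8}$. Also
$$W_t=\Delta W+|\na W|^2+\sigma A^2V,\qquad\na W=\sigma\na\Phi+(1-\sigma)\na w_1 .$$
By Lemma \ref{ground} there is $K_1$, independent of $A$, such that $\Theta\ge A$ at time $t_1=K_1/A$. We set
$$\begin{array}{lll}
\phi=w-W,& f=\sigma A^2V+\eta u&\text{for }t\le t_1,\\[1mm]
\phi=w-\Theta,& f=A^2V+\eta u-A^2\eta\phi&\text{for }t>t_1 .
\end{array}$$
Then (\ref{loop}) holds for $t>t_1$, while for $t<t_1$,
\begin{equation}\label{phieq}
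\phi_t=\Delta\phi+(2\na W+\na\phi)\cdot\na\phi-(1-\eta)u .
\end{equation}
Both $\phi(0)=-\ln(1+e^{\Theta(0)-w_0})$ and the jump $\ln(1+e^{w_1-\Theta})$ of $\phi$ at $t_1$ are at most $e^{-A/2}$ in $C^1(\overline\O)$.

Let $[0,T_A)$ be the largest interval on which the solution exists and $\|\na\phi\|_\infty\le A^{1/2}$. On it $|\na w|\le CA$. The estimates below hold for $t<T_A$.

\medskip
\no{\bf Step 1.} We bound the compression of the cells. Put $\mathbf B=\sigma\na\Phi$ for $t\le t_1$ and $\mathbf B=\na\Phi$ for $t>t_1$. Then $\mathbf B\cdot\nu=0$ and $|\na w-\mathbf B|\le2A^{1/2}$. For $t\le t_1$,
$$\na\cdot\mathbf B=\sigma\Delta\Phi+\sigma(1-\sigma)\na\Phi\cdot(\na\Phi-\na w_1)\ge-CA-\tfrac14|\na w_1|^2\ge-CA ,$$
and $\na\cdot\mathbf B\geq -CA$ also for $t>t_1$. With $q=8n$, Young's inequality gives
\begin{align*}
\frac1{q-1}\frac d{dt}\int_\O u^q&=-Dq\int_\O u^{q-2}|\na u|^2-\chi\int_\O u^q\,\na\cdot\mathbf B+\chi q\int_\O u^{q-1}\na u\cdot(\na w-\mathbf B)\\
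&\le CA\int_\O u^q .
\end{align*}
Hence $\|u(t)\|_q\le CA^{1/8}e^{CAt}$. We apply (\ref{smooth}) with this $q$ on $[t-A^{-2},t]$ if $t\ge A^{-2}$, and with exponent $\infty$ on $[0,t]$ otherwise. As $A^{n/q}=A^{1/8}$, we obtain
\begin{equation}\label{early}
\|u(t)\|_\infty\le CA^{1/4}e^{CAt}.
\end{equation}

\no{\bf Step 2.} We show that the cells leave the support of $1-\eta$. Let $t>t_1$ and $\Psi=e^{-\gamma\Phi}$. Apply (\ref{moment}) with $\Phi$ in place of $W$, then (\ref{g2}) and the last bound in (\ref{g1}):
$$\frac d{dt}\int_\O u\Psi\le\int_\O u\Psi\,(CA-\alpha A^2|x|^2)\le A\int_\O u\Psi\,(C-\alpha\ln\Psi).$$
Let $Y=\ln(m^{-1}\int_\O u\Psi)$. Jensen's inequality for $s\ln s$ and the probability measure $u\,dx/m$ gives $Y'\le A(C-\alpha Y)$. Since $Y(t_1)\le CA$, we get $Y(t)\le C+CAe^{-\alpha A(t-t_1)}$. By Lemma \ref{mom} and (\ref{smooth}) with $q=1$,
\begin{equation}\label{late}
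u\le CA^n\exp\big(CAe^{-\alpha A(t-t_1)}\big)e^{\gamma\Phi},\qquad t\ge t_1+A^{-2}.
\end{equation}
By (\ref{late}) and (\ref{g3}) there is $K_2>K_1$, independent of $A$, such that the second of the following bounds holds with $t_2=K_2/A$. The first then follows from (\ref{early}):
\begin{equation}\label{ext}
\|(1-\eta)u\|_\infty\le CA^{1/4}\ \text{ for }t\le t_2,\qquad\|(1-\eta)u\|_\infty\le e^{-\alpha A}\ \text{ for }t\ge t_2 .
\end{equation}

\no{\bf Step 3.} The maximum principle for (\ref{phieq}) and (\ref{loop}) gives $\|\phi\|_\infty\le CA^{-3/4}$ for $t\le t_2$. For $t\ge t_2$, (\ref{g4}) and (\ref{ext}) show that $\pm\big(CA^{-3/4}e^{-\alpha A(t-t_2)}+e^{-\alpha A}\big)h$ are barriers for (\ref{loop}), viewed as a linear equation. So
\begin{equation}\label{decay}
\|\phi(t)\|_\infty\le CA^{-3/4}e^{-\alpha A(t-t_2)}+Ce^{-\alpha A},\qquad t\ge t_2 .
\end{equation}
Now (\ref{grad}), used before and after $t_1$, yields $\|\na\phi\|_\infty\le CA^{1/4}\le\frac12A^{1/2}$ on $[0,T_A)$. Together with (\ref{early}), this shows that $T_A=\infty$.

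For $t\ge\frac12A^{-1/2}$, the first two bounds in (\ref{trapped}) follow from (\ref{late}) and (\ref{decay}). For $t\ge A^{-1/2}$, the third follows from (\ref{grad}) on $[t-\frac12A^{-1/2},t]$.
\endpf

We now switch off the source. The resulting bounds are far smaller than (\ref{size}).

\begin{proposition}\label{release}
Assume (\ref{size}) and let $T\ge1/\ln A$. Then there is a bounded control for which the solution exists on $[0,T]$ and
$$\|u(T)\|_\infty\le C(\ln A)^n,\qquad\|\na w(T)\|_\infty\le C\ln A .$$
\end{proposition}

\no{\bf Proof.} Let $\tau=\varepsilon/\ln A$, where $\varepsilon\le\frac12$ is fixed below independently of $A$. Use Proposition \ref{trap} up to time $T-\tau\ge A^{-1/2}$. Take this time as the new origin, and subtract a constant from $w$, so that $u(0)$ and $\phi(0)=w(0)-\Phi$ satisfy (\ref{trapped}). From now on let
$$f=\eta u,\qquad W=\ln(e^{t\Delta}e^\Phi),\qquad\phi=w-W .$$
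Then (\ref{phieq}) holds. The heat flow preserves the inequalities $|\Delta e^\Phi|\le A^2e^\Phi$ and $|\na e^\Phi|\le CAe^\Phi$. Hence $|\na W|\le CA$ and $|W_t|+|\Delta W|\le CA^2$. For positive Neumann solutions of the heat equation in a convex domain, the Li-Yau inequality and its Harnack corollary \cite{LY} state that
\begin{equation}\label{LY}
\Delta W\ge-\frac n{2t},\qquad W(x,s)\le W(x',t)+\frac n2\ln\frac ts+\frac{|x-x'|^2}{4(t-s)}\quad(0<s<t).
\end{equation}
In particular $W_t\ge\Delta W\ge-\min\{CA^2,\frac n{2t}\}$, and the integral of this minimum over $(0,1)$ is at most $C\ln A$.

As long as $t\le1$ and $\|\na\phi\|_\infty\le1$, (\ref{moment}) therefore gives $\int_\O ue^{-\gamma W}\le A^C$. By (\ref{smooth}), with $q=\infty$ for $t\le A^{-2}$ and $q=1$ afterwards, $u\le A^{C_1}e^{\gamma W}$, where $C_1$ is independent of $A$ and $\varepsilon$. For $|x|\ge3R$, (\ref{g3}) and the Gaussian bound give $e^W\le e^{-\alpha A}+Ce^{-\alpha/t}$. We can thus fix $\varepsilon$ so that $(1-\eta)u\le A^{-2}$ for $t\le\tau$. The maximum principle and (\ref{grad}) now give $\|\phi\|_\infty\le2A^{-2}$ and $\|\na\phi\|_\infty\le CA^{-1}$. So the solution exists on $[0,\tau]$, with $\|\na\phi\|_\infty\le1$.

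To bound $\na W$ we use Hamilton's argument \cite{H}. Fix $t\le1$. For $s\ge t/2$, the function $Z=(s-\frac t2)|\na W|^2+W$ satisfies
$$(\partial_s-\Delta-2\na W\cdot\na)Z=-2\big(s-\tfrac t2\big)|\na^2W|^2\le0,\qquad\partial_\nu Z\le0 .$$
With (\ref{LY}), this gives $\frac t2|\na W(x,t)|^2\le\max W(\cdot,\frac t2)-W(x,t)\le C/t$. Hence $|\na w|\le C/\tau$ on $[\tau/2,\tau]$. Finally, apply (\ref{smooth}) to $u$ on $[\tau-\tau^2,\tau]$, with $q=1$ and with $1/\tau$ in place of $A$. We get $\|u(\tau)\|_\infty\le C\tau^{-n}$.
\endpf

A \emph{steady state} is a smooth pair $(u_*,w_*)$ such that, for some $f_*\in C_c^\infty(\o)$ and $\lambda_*\in\mathbb R$,
\begin{equation}\label{steady}
u_*=\frac{me^{\kappa w_*}}{\int_\O e^{\kappa w_*}},\qquad\Delta w_*+|\na w_*|^2-u_*+f_*=\lambda_*,\qquad\partial_\nu w_*=0 .
\end{equation}
For every constant $k$, the pair $(u_*,w_*+\lambda_*t+k)$ then solves (\ref{uw}) with $f=f_*$.

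\begin{proposition}\label{conv}
For each $A\ge A_0$ there is a steady state $(u_*,w_*)$ with the following property. For every $\delta>0$ there is $T(A,\delta)$ such that each solution given by Proposition \ref{trap} satisfies
$$\|u(t)-u_*\|_X+\|w(t)-w_*-k\|_X\le\delta$$
for some $t\le T(A,\delta)$ and some constant $k$.
\end{proposition}

\no{\bf Proof.} {\bf Step 1.} We find an equilibrium of the feedback system. For $\hat\phi$ in the closed unit ball of $C^1(\overline\O)$, let
$$U[\hat\phi]=me^{\kappa(\Phi+\hat\phi)}\Big/\int_\O e^{\kappa(\Phi+\hat\phi)} .$$
By (\ref{g1}), $U[\hat\phi]\le CA^{n/2}e^{\kappa\Phi}$. So $(1-\eta)U[\hat\phi]\le e^{-\alpha A}$ by (\ref{g3}). By (\ref{g4}), the Neumann problem $\mathcal M_{\na\hat\phi}\phi=(1-\eta)U[\hat\phi]$ has a unique solution in $W^{2,p}(\O)$, and $\|\phi\|_\infty\le Ce^{-\alpha A}$. Estimate (\ref{grad}) with $t-s\to\infty$ gives $\|\phi\|_{C^1}\le1$. The map $\hat\phi\mapsto\phi$ is continuous and compact, so it has a fixed point $\phi_*$, which is smooth. Then $w_*=\Phi+\phi_*$ and $u_*=U[\phi_*]$ satisfy (\ref{steady}), with $\lambda_*=\lambda$ and $f_*=A^2V+\eta u_*-A^2\eta\phi_*$.

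\medskip
\no{\bf Step 2.} We prove a Poincar\'e inequality for $u_*$ by the Lyapunov function argument of \cite{BBCG}. Integration by parts gives $\int_\O e^{\kappa\Phi}g^2(\Delta\Phi+\kappa|\na\Phi|^2)=-2\int_\O e^{\kappa\Phi}g\na g\cdot\na\Phi$. Hence
$$\int_\O e^{\kappa\Phi}g^2\Big(\Delta\Phi+\frac\kappa2|\na\Phi|^2\Big)\le\frac2\kappa\int_\O e^{\kappa\Phi}|\na g|^2 .$$
By (\ref{g2}), the bracket is at least $A-CA\mathbf 1_{B'}$, where $B'$ is a ball of radius $CA^{-1/2}$ about the origin. On $B'$ we have $-C\le\Phi\le0$. Subtract from $g$ its mean over $B'$ and use the Poincar\'e inequality in $B'$. Since $|\phi_*|\le1$, we obtain
$$\inf_{k\in\mathbb R}\int_\O u_*(g-k)^2\le\frac CA\int_\O u_*|\na g|^2 .$$
For $t\geq1$ the solution is smooth and $u>0$. Take $g=\sqrt{u/u_*}$ and $\bar g=m^{-1}\int_\O u_*g\in[0,1]$. The left side equals $m(1-\bar g^2)\ge m(1-\bar g)=\frac12\int_\O u_*(g-1)^2$. Therefore
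\begin{equation}\label{hell}
\mathcal D:=\int_\O(\sqrt u-\sqrt{u_*})^2\le C\int_\O u\Big|\na\ln\frac u{u_*}\Big|^2 .
\end{equation}

\no{\bf Step 3.} For $t\ge1$ let $z=\phi-\phi_*$, $H=\int_\O u\ln(u/u_*)\ge0$ and $E=\int_\O e^{\gamma\Phi}z^2$. We have $D\na u-\chi u\na w=Du\na\ln(u/u_*)-\chi u\na z$. So (\ref{hell}) and (\ref{trapped}) give
$$H'\le-\frac D2\int_\O u\Big|\na\ln\frac u{u_*}\Big|^2+C\int_\O u|\na z|^2\le-\alpha\mathcal D+C_2A^n\int_\O e^{\gamma\Phi}|\na z|^2 .$$
Next, $z_t=\mathcal M_{\mathbf e}z-(1-\eta)(u-u_*)$, where $\mathbf e=\na\phi+\na\phi_*$ and $|\mathbf e|\le2$. Thus
\begin{align*}
E'={}&-2\int_\O e^{\gamma\Phi}|\na z|^2-\int_\O e^{\gamma\Phi}z^2\big[(2-\gamma)(\Delta\Phi+\gamma|\na\Phi|^2)+2A^2\eta\big]\\
&+2\int_\O e^{\gamma\Phi}z\big(\mathbf e\cdot\na z-(1-\eta)(u-u_*)\big).
\end{align*}
The square bracket is at least $\alpha A^2$, by (\ref{g2}). Also $(u-u_*)^2\le2(u+u_*)(\sqrt u-\sqrt{u_*})^2$ and $(1-\eta)(u+u_*)\le e^{-\alpha A}$. It follows that
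$$E'\le-\int_\O e^{\gamma\Phi}|\na z|^2-E+2e^{-\alpha A}\mathcal D .$$
For large $A$ we conclude that $(H+C_2A^nE)'\le-\alpha(\mathcal D+E)$. By (\ref{trapped}) at $t=1$, this gives $\int_1^\infty(\mathcal D+E)\,dt\le C(A)$.

By (\ref{trapped}) and parabolic regularity, applied first to (\ref{loop}) and then to the equation for $u$, the pairs $(u(t),\phi(t))$, $t\ge2$, lie in a compact subset of $X\times X$ that does not depend on the data. On this set, smallness of $\mathcal D+E$ implies closeness to $(u_*,\phi_*)$ in $X\times X$. The claim follows.
\endpf

\section{Null controllability of the linearized system}

Fix a steady state $(u_*,w_*)$. Constants may now depend on it and on $p$. Let $Q=\O\times(0,1)$, $Q_\o=\o\times(0,1)$ and $\cW^q=\{y\in W^{2,1}_q(Q):\partial_\nu y=0\}$; we use the same symbols for spaces of pairs. Let $(\ou,\ow)$ be a solution of (\ref{uw}) on $[0,1]$, of mass $m$ and with a bounded control, such that
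\begin{equation}\label{close}
\|\ou-u_*\|_{C^4(\overline Q)}+\|\na\ow-\na w_*\|_{C^4(\overline Q)}\le\delta .
\end{equation}
We always take $\delta\le\min\{1,\frac12\min u_*\}$. The linearized operator acts on $Y=(y,z)$ by
$$\mathcal LY=\big(y_t-\na\cdot(D\na y-\chi y\na\ow-\chi\ou\na z),\ z_t-\Delta z-2\na\ow\cdot\na z+y\big).$$
Its adjoint acts on $P=(\varphi,\psi)$ by $\mathcal L^*P=G=(G_1,G_2)$, where
\begin{equation}\label{adj}
\begin{array}{l}
G_1=-\varphi_t-D\Delta\varphi-\chi\na\ow\cdot\na\varphi+\psi,\\[1mm]
G_2=-\psi_t-\Delta\psi+2\na\cdot(\psi\na\ow)+\chi\na\cdot(\ou\na\varphi).
\end{array}
\end{equation}
For constant coefficients, a coupling of this kind was handled in \cite{CG15} through the equation satisfied by $\Delta\varphi$. Our coefficients depend on $x$ and $t$, and we use a transport equation for $\varphi$ instead.

Let $\xi(t)=t^{-4}(1-t)^{-4}$. We recall the Carleman estimate of \cite{FI} for Neumann conditions. The form below is \cite[Lemma 2.1]{CG15} after reversing and rescaling time. There $a=e^{2\ell\|\eta_0\|_\infty}-e^{\ell\eta_0}$ for a fixed $\eta_0\geq 0$ and any large $\ell$, so that $\max a/\min a\to1$ as $\ell\to\infty$.

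\begin{lemma}\label{carl}
Let $\o_0\Subset\o$ be open and nonempty, and let $\varepsilon>0$. There are a positive $a\in C^2(\overline\O)$ with $\max a<(1+\varepsilon)\min a$, and constants $s_0,C$, such that for $s\ge s_0$, $\theta=e^{-s\xi a}$, $j\in\{0,2\}$, $d\in\{1,D\}$ and $q\in\cW^2$,
\begin{align*}
I_j(q)&:=\int_Q\theta^2\Big[(s\xi)^{j-1}(q_t^2+|\na^2q|^2)+(s\xi)^{j+1}|\na q|^2+(s\xi)^{j+3}q^2\Big]\\
&\le C\int_Q\theta^2(s\xi)^j|q_t+d\Delta q|^2+C\int_{\o_0\times(0,1)}\theta^2(s\xi)^{j+3}q^2 .
\end{align*}
\end{lemma}

\begin{theorem}\label{obs}
There are $\delta,s_1,C>0$ such that the following holds under (\ref{close}). Let $\rho(t)=\exp(-s_1\xi(\max\{t,\frac12\}))$. Then every $P=(\varphi,\psi)\in\cW^2$ with $\int_\O\varphi(\frac12)=0$ satisfies
\begin{equation}\label{obsineq}
\|P(0)\|_2+\|\rho^{5/4}P\|_{L^2(Q)}\le C\big(\|\rho^{3/4}\psi\|_{L^1(Q_\o)}+\|\rho^{3/4}\mathcal L^*P\|_{L^2(Q)}\big).
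\end{equation}
\end{theorem}

\no{\bf Proof.} Set $\beta=1/(n+2)$ and $\varepsilon=\beta/8$.

\medskip
\no{\bf Step 1.} Apply Lemma \ref{carl} to $\varphi$ with $(j,d)=(2,D)$ and to $\psi$ with $(j,d)=(0,1)$. Besides $G$ and the local terms, the right sides contain
$$C\int_Q\theta^2\big[(s\xi)^2(|\na\varphi|^2+\psi^2)+|\Delta\varphi|^2+|\na\psi|^2\big].$$
For a large fixed $s$, this is absorbed by $I_2(\varphi)+I_0(\psi)$. Choose $s_1$ with $s\max a/(1+\varepsilon)<s_1<s\min a$, and put $\varrho=e^{-s_1\xi}$. The strict inequalities absorb all powers of $\xi$, and so
\begin{equation}\label{two}
N:=\|\varrho^{1+\varepsilon}P\|_{\cW^2}\le C\|\varrho P\|_{L^2(\o_0\times(0,1))}+C\|\varrho G\|_{L^2(Q)} .
\end{equation}

\no{\bf Step 2.} We remove the local term in $\varphi$. Let $\mathbf b=\chi\na\ow-D\na\ln\ou$. This field vanishes at the steady state, so $\|\mathbf b\|_{C^3}\le C\delta$. Eliminating $\na\cdot(\ou\na\varphi)$ from (\ref{adj}), we find
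\begin{equation}\label{transport}
\varphi_t+\mathbf b\cdot\na\varphi=\psi-G_1-\frac1{\kappa\ou}\big(G_2+\psi_t+\Delta\psi-2\na\cdot(\psi\na\ow)\big).
\end{equation}
Take $\vartheta\in C_c^\infty(\o)$ with $\vartheta\ge0$ and $\vartheta=1$ on $\o_0$. Solve
$$\zeta_t+\na\cdot(\mathbf b\zeta)=\vartheta\varrho^2\varphi$$
on $(0,\frac12)$ with $\zeta(0)=0$, and on $(\frac12,1)$ with $\zeta(1)=0$. For small $\delta$, the characteristics show that $\zeta(t)$ is supported in a fixed compact subset of $\o$. The weight $\varrho$ increases on $(0,\frac12)$ and decreases on $(\frac12,1)$. Hence the $H^2$ estimate for the transport equation gives
$$\|\zeta(t)\|_{H^2}\le C\varrho(t)^{1-\varepsilon}N,\qquad\|\varrho^{\varepsilon-1}\zeta_t\|_{L^2}\le CN$$
on each half-interval. Now
$$\int_Q\vartheta\varrho^2\varphi^2=\int_\O\big(\zeta(\tfrac12-)-\zeta(\tfrac12+)\big)\varphi(\tfrac12)-\int_Q\zeta(\varphi_t+\mathbf b\cdot\na\varphi).$$
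Insert (\ref{transport}) and move all derivatives from $\psi$ onto $\zeta/\ou$. The only boundary terms arise at $t=\frac12$. The result is at most $CN\mathcal R$, where
$$\mathcal R=\|P(\tfrac12)\|_2+\|\varrho^{1-\varepsilon}\psi\|_{L^2(Q_\o)}+\|\varrho^{1-\varepsilon}G\|_{L^2(Q)} .$$
With (\ref{two}) we obtain $N\le C\mathcal R$.

Let $r=2+2/n$. Then $\cW^2\subset L^r(Q)$ and $\frac12=\frac{1-\beta}r+\beta$. Since $1-\varepsilon\ge(1-\beta)(1+\varepsilon)+\frac34\beta$, H\"older's inequality gives $\|\varrho^{1-\varepsilon}\psi\|_{L^2(Q_\o)}\le CN^{1-\beta}\|\varrho^{3/4}\psi\|_{L^1(Q_\o)}^\beta$. Therefore
\begin{equation}\label{rem}
N\le C\|P(\tfrac12)\|_2+C\mathcal O,\qquad\mathcal O:=\|\varrho^{3/4}\psi\|_{L^1(Q_\o)}+\|\varrho^{3/4}G\|_{L^2(Q)},
\end{equation}
uniformly for small $\delta$.

\medskip
\no{\bf Step 3.} We claim that $\|P(\frac12)\|_2\le C\mathcal O$ if $\delta$ is small enough. Otherwise there are coefficients satisfying (\ref{close}) with $\delta_i\to0$, and functions $P_i$ with $\int_\O\varphi_i(\frac12)=0$, $\|P_i(\frac12)\|_2=1$ and $\mathcal O_i\to0$. By (\ref{rem}), a subsequence converges weakly in $W^{2,1}_2$ on compact time intervals of $(0,1)$, and strongly in $L^2(\O)$ at $t=\frac12$. The limit $P$ has $\|P(\frac12)\|_2=1$, $\int_\O\varphi(\frac12)=0$ and $\psi=0$ in $Q_\o$. It solves (\ref{adj}) with $G=0$ and coefficients $(u_*,w_*)$, so it is smooth.

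For these coefficients $\mathbf b=0$, and (\ref{transport}) gives $\varphi_t=0$ in $Q_\o$. Thus $P_t$ solves the same system and vanishes in $Q_\o$. Step 1 applies equally on any compact time interval, so $P_t=0$. The system reduces to
$$D\na\cdot(u_*\na\varphi)=u_*\psi,\qquad\Delta\psi=2\na\cdot(\psi\na w_*)+\kappa u_*\psi .$$
Elliptic unique continuation gives $\psi=0$. Then $\varphi$ is constant, hence zero. This contradiction proves the claim, and so $N\le C\mathcal O$.

Finally, test the two equations in (\ref{adj}) with $K\varphi$ and $\psi$, where $K$ is large enough to absorb $\chi\int_\O\ou\na\varphi\cdot\na\psi$. Gronwall's lemma gives
$$\sup_{t\le1/2}\|P(t)\|_2\le C\|P(\tfrac12)\|_2+C\|G\|_{L^2(\O\times(0,1/2))}.$$
Since $\varrho\le\rho$, with equality on $[\frac12,1)$, and $1+\varepsilon\le\frac54$, (\ref{obsineq}) follows.
\endpf

\begin{proposition}\label{null}
Assume (\ref{close}) with $\delta$ as in Theorem \ref{obs}. Let $Y_0=(y_0,z_0)\in X\times X$ and $\rho^{-5/4}F\in L^p(Q)$, where $F=(F_1,F_2)$ and $\int_\O y_0=\int_\O F_1(t)=0$. Then there is $g\in L^\infty(Q_\o)$ such that the solution $Y\in\cW^p$ of $\mathcal LY=F+(0,\mathbf 1_\o g)$, $Y(0)=Y_0$, satisfies
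$$\|\rho^{-2/3}Y\|_{\cW^p}+\|g\|_{L^\infty}\le C\Lambda,\qquad\Lambda:=\|Y_0\|_X+\|\rho^{-5/4}F\|_{L^p(Q)} .$$
In particular $Y(1)=0$.
\end{proposition}

\no{\bf Proof.} The functional $P\mapsto\int_\O Y_0\cdot P(0)+\int_QF\cdot P$ on $\cW^2$ does not change when a constant is added to $\varphi$. Neither does the right side of (\ref{obsineq}). So the functional is bounded by $C\Lambda$ times that right side. By the Hahn-Banach theorem there are $Y$ and $g$ with $\|\rho^{-3/4}Y\|_{L^2}+\|\rho^{-3/4}g\|_{L^\infty}\le C\Lambda$ and
$$\int_QY\cdot\mathcal L^*P-\int_{Q_\o}g\psi=\int_\O Y_0\cdot P(0)+\int_QF\cdot P,\qquad P\in\cW^2 .$$
The principal parts of $\mathcal L$ and $\mathcal L^*$ are triangular, so the scalar theory gives maximal regularity for both. Taking all $P$ with $P(1)=0$ shows that $Y$ is the solution in $\cW^p$ of the stated problem.

Let $Z=\rho^{-2/3}Y$, and note that $|\rho'/\rho|\le C(1-t)^{-5}$. On $\O\times(0,T')$, uniformly in $\frac12\le T'<1$,
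$$\|Z\|_{W^{2,1}_p}\le C\Lambda+C\|(1-t)^{-5}Z\|_{L^p}\le C\Lambda+C\|Z\|_{L^\infty}^{1-2/p}\|(1-t)^{-5p/2}Z\|_{L^2}^{2/p}.$$
The last norm is at most $C\Lambda$, and $W^{2,1}_p\subset L^\infty$. Use Young's inequality and let $T'\to1$.
\endpf

\begin{proposition}\label{local}
For each steady state there is $\delta>0$ with the following property. Suppose that (\ref{close}) holds, $\int_\O u_0=m$ and $\|u_0-\ou(0)\|_X+\|w_0-\ow(0)\|_X\le\delta$. Then a bounded control steers (\ref{uw}) from $(u_0,w_0)$ at time $0$ to $(\ou(1),\ow(1))$ at time $1$.
\end{proposition}

\no{\bf Proof.} Let $Y=(u-\ou,w-\ow)$, and let $g$ be the difference of the controls. We must solve
$$\mathcal LY=\mathcal B(Y)+(0,\mathbf 1_\o g),\qquad\mathcal B(Y)=\big(-\chi\na\cdot(y\na z),|\na z|^2\big),$$
with $Y(0)=Y_0$ and $Y(1)=0$. Write $\|Y\|_\rho=\|\rho^{-2/3}Y\|_{\cW^p}$. The first component of $\mathcal B(Y)$ has zero mean. Since $\cW^p\subset C([0,1];C^1(\overline\O))$ and $\frac43>\frac54$,
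$$\|\rho^{-5/4}(\mathcal B(Y)-\mathcal B(Y'))\|_{L^p(Q)}\le C(\|Y\|_\rho+\|Y'\|_\rho)\|Y-Y'\|_\rho .$$
We use the iteration of Graves \cite{G}. Put $Y^{-1}=0$, and obtain $(Y^0,g^0)$ from Proposition \ref{null} with data $(Y_0,0)$. For $j\geq0$, obtain $(Y^{j+1}-Y^j,g^{j+1}-g^j)$ from it with data $(0,\mathcal B(Y^j)-\mathcal B(Y^{j-1}))$. The constants are uniform under (\ref{close}). So for small $\delta$ the increments decay geometrically, and the limit solves the problem.
\endpf

\section{The proofs of the main results}

\no{\bf Proof of Theorem \ref{t2}.} Let $C$ be the constant of Proposition \ref{release}. Increase $A_0\ge e$ so that $2C(2\ln A)^n\le A^{1/8}$ for all $A\ge A_0$. Then that proposition, used with parameter $A^2$, ends at a state which satisfies (\ref{size}) with parameter $A$.

Set $A_*=\max\{A_0,e^{2/T}\}$ and $A_j=A_*^{2^j}$ for $j\ge1$. Choose $J\geq1$ so that the initial state satisfies (\ref{size}) with $A_J$. Apply Proposition \ref{release} successively with $A_J,A_{J-1},\dots,A_1$, each time for the duration $1/\ln A_j$. The total duration is at most $\sum_{j\ge1}2^{-j}/\ln A_*\le T/2$. The remaining time is at least $T/2\ge1/\ln A_*$, and in it we apply the proposition once more with $A_*$. As $\ln A_*\le C(1+T^{-1})$, the theorem follows.
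\endpf

\begin{lemma}\label{path}
Every steady state can be joined to a constant one by a path of steady states which is continuous in $C^j(\overline\O)$ for every $j$.
\end{lemma}

\no{\bf Proof.} Add a constant to $w_*$ so that $u_*=e^{\kappa w_*}$. For $s\in[0,1]$ consider the problem
\begin{equation}\label{hom}
\Delta w+|\na w|^2-e^{\kappa w}+sf_*=\ell,\qquad\partial_\nu w=0,\qquad\int_\O e^{\kappa w}=m,
\end{equation}
for $(w,\ell)\in C^{2,1/2}(\overline\O)\times\mathbb R$. The difference of two solutions, and also any element of the kernel of the linearization, is a pair $(z,\ell')$ with
$$\Delta z+\mathbf b\cdot\na z-az=\ell',\qquad\partial_\nu z=0,\qquad\int_\O az=0,$$
for some $\mathbf b$ and some $a>0$. If $z\ne0$, it has a positive maximum and a negative minimum. By (M), these give $\ell'<0$ and $\ell'>0$. Hence $(z,\ell')=0$. So solutions are unique, and the linearization, which is Fredholm of index zero, is invertible.

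Evaluating (\ref{hom}) at the extrema of $w$ gives
$$e^{\kappa\max w}\le\|f_*\|_\infty-\ell,\qquad -\ell\le e^{\kappa\min w}+\|f_*\|_\infty\le\om+\|f_*\|_\infty .$$
Thus $\ell$ and $e^{\kappa w}$ are bounded, and $e^w$ solves a linear Neumann problem with a bounded potential. Since $e^{\kappa\max w}\ge\om$, Harnack's inequality bounds $w$ from below. Elliptic regularity then bounds $w$ in every $C^j$, uniformly in $s$. The continuity method gives a solution for each $s$, depending continuously on $s$. By uniqueness it is $w_*$ at $s=1$ and a constant at $s=0$.
\endpf

\no{\bf Proof of Theorem \ref{t1}.} By Theorem \ref{t2}, in time $1$ we reach a state that satisfies (\ref{size}) with some $A\geq A_0$ independent of the data. Let $(u_*,w_*)$ be the steady state of Proposition \ref{conv} for this $A$. By Propositions \ref{conv} and \ref{local}, we then reach $(u_*,w_*)$ exactly, up to an additive constant in $w$, within a time that does not depend on the data.

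Consider the path of Lemma \ref{path}. By Proposition \ref{local}, each of its points has a neighborhood on the path in which any steady state can be steered to any other in unit time, up to a constant in $w$. Finitely many such neighborhoods cover the path. So there is $T'$, independent of the data, by which we reach a homogeneous state. With $f=0$, the solution then continues as $(u,w)=(\om,k-\om t)$ for some constant $k$.

Let $\ow=\ln\oc$ and $\bar k(t)=\om t+|\O|^{-1}\int_\O\ow(t)$. Let $\delta$ be given by Proposition \ref{local} for the constant steady state. By (\ref{adm}) and parabolic regularity, all derivatives of $(\ou,\na\ow)$ are bounded for $t\ge1$. By interpolation there is $T''$ such that, for $t\ge T''$, the target satisfies (\ref{close}) on $[t,t+1]$ and
$$\|\ou(t)-\om\|_X+\|\ow(t)-(\bar k(t)-\om t)\|_X\le\delta .$$
Set $T_0=1+\max\{T',T''\}$. For $T\ge T_0$, apply Proposition \ref{local} on $[T-1,T]$ to the trajectory $(\ou,\ow+k-\bar k(T-1))$. This proves the first assertion.

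Proposition \ref{local} also applies to the homogeneous trajectories. It shows that in unit time $k$ can be changed by any amount of size at most $\delta/\|1\|_X$. Since $\bar k'(t)=|\O|^{-1}\int_\O|\na\ow|^2\to0$, we have $\bar k(T-1)=o(T)$. For all large $T$ we can therefore arrange that $k=\bar k(T-1)$ by time $T-1$. The last step then gives $w(T)=\ow(T)$.
\endpf

\no{\bf Proof of Theorem \ref{t3}.} Choose a new origin and $d\le\frac18$ such that $\overline{B_{8d}}\subset\O\setminus\overline\o$. Constants now depend only on $n,d,m,L$. For $\varepsilon\in(0,1)$, take a smooth $c_0$ with $\varepsilon\le c_0\le1$, $c_0=\varepsilon$ in $B_d$ and $c_0=1$ outside $B_{2d}$. Suppose that a solution has $\|\na\ln c(T)\|_\infty\le L$ for some $T\le d^{5/2}$. Multiply $c$ by a constant so that $c(0,T)=1$. Then $c(\cdot,0)=Kc_0$ for some $K>0$, and $c(\cdot,T)\le e^L$ in $B_{8d}$.

\medskip
\no{\bf Step 1.} We use Moser's logarithmic estimate \cite{Mo}, with an expanding cutoff. In $B_{8d}$, the function $v=\ln(1+c)\ge0$ satisfies $v_t\ge\Delta v+|\na v|^2-u$. Fix $\zeta\in C_c^\infty(B_2)$, positive on $\overline{B_1}$, with $\int\zeta^2=1$. For $x_0\in B_{4d}$, $0<r\le d$ and $0\le t_0\le t\le T$, put
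$$\ell(t)=(r^{5/2}+t-t_0)^{2/5}\le2d,\qquad J=\ell^{-n}\zeta^2\big((x-x_0)/\ell\big).$$
Then $\ell'=\frac25\ell^{-3/2}$ and $J_t=-\na\cdot\big(J\frac{\ell'}{\ell}(x-x_0)\big)$. Using $n\le3$ and $\ell\le1$, we get
\begin{align*}
\frac d{dt}\int vJ&\ge\int\Big(J|\na v|^2-\na v\cdot\na J+J\frac{\ell'}\ell(x-x_0)\cdot\na v-uJ\Big)\\
&\ge-C\big(\ell^{-2}+(\ell')^2+m\ell^{-n}\big)\ge-C\ell^{-3}.
\end{align*}
Since $\int_{t_0}^\infty\ell^{-3}dt=5r^{-1/2}$ and $v(\cdot,T)\le C$, it follows that
\begin{equation}\label{morrey}
\frac1{|B_r|}\int_{B_r(x_0)}\ln(1+c(x,t_0))\,dx\le C_3r^{-1/2}.
\end{equation}
The choice $t_0=0$, $r=d$, $|x_0|=3d$ shows that $K\le C$.

\medskip
\no{\bf Step 2.} Let $g=(c-K)_+$, extended by zero to $t<0$. It is a continuous subsolution of the heat equation in $B_{8d}\times(-\infty,T]$. By the mean value inequality, $g(x,t)$ is at most $C_4$ times the average of $g$ over $Q_r=B_r(x)\times(t-r^2,t)$.

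Let $x\in B_{4d}$ and $\Lambda=g(x,t)>0$, and assume that
$$r=r(\Lambda):=\Big(\frac{4C_3C_4}{\ln(1+2\Lambda)}\Big)^2\le d .$$
We claim that $g>2\Lambda$ somewhere in $Q_r$. If not, concavity gives $g\le2\Lambda\ln(1+g)/\ln(1+2\Lambda)$ in $Q_r$. Then (\ref{morrey}) yields
$$\Lambda\le\frac{2C_3C_4r^{-1/2}}{\ln(1+2\Lambda)}\Lambda=\frac\Lambda2,$$
which is impossible.

Choose $\Lambda_0$ so large that $\sum_{j\ge0}r(2^j\Lambda_0)\le d$. This is possible because the terms are bounded by $C(j+\ln\Lambda_0)^{-2}$. If $g\ge\Lambda_0$ at a point of $\overline{B_d}\times[0,T]$, repeated use of the claim gives a sequence in $\overline{B_{2d}}\times[0,T]$ along which $g\to\infty$. This contradicts continuity. Hence $c\le K+\Lambda_0\le C_5$ in $\overline{B_d}\times[0,T]$.

\medskip
\no{\bf Step 3.} In $B_d\times(0,T)$, compare the subsolution $c$ with the caloric function $K\varepsilon+C_5(|x|^2+2nt)/d^2$. We obtain
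$$1=c(0,T)\le C\varepsilon+2nC_5T/d^2 .$$
The constants do not depend on $\varepsilon$, $T$, $u_0$ or $f$. Fix $\varepsilon$ and $T_*\le d^{5/2}$ so that the right side is less than $1$ for $T\le T_*$. This contradiction proves the theorem.
\endpf

\end{document}
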